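\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K_d}
\newcommand{\F}{\mathcal F}
\newcommand{\as}{\operatorname{as}}

\title{\textbf{A universal deviation inequality with the exact minimax constant for convex bodies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the estimation of an arbitrary convex body in $\R^d$, $d\geq2$, from $n$ uniform random points, the error being the relative volume of the symmetric difference. We prove that the minimax risk is equivalent to $\kappa_dn^{-2/(d+1)}$, where $\kappa_d$ is given by a variational problem on a paraboloid. Near any given body, the minimax constant is $\kappa_d$ times the normalized affine surface area of that body. These constants are reached in an exponential deviation inequality which holds for all convex bodies at once, and below them every estimator fails, at some body, with probability exponentially close to one. The convex hull of the sample is asymptotically minimax in no dimension, and it loses a factor of order $d$.
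\end{abstract}

\section{Introduction}

Recovering a convex body $K\subseteq\R^d$ from $n$ independent uniform points is a basic problem of set estimation. The natural estimator is the convex hull of the sample, and its error is known precisely. Groemer \cite{Groemer} showed that its expected relative missing volume is largest for ellipsoids. Sch\"utt \cite{Schutt} proved that, for every $K$, this quantity multiplied by $n^{2/(d+1)}$ converges to a multiple of the normalized affine surface area of $K$. Brunel \cite{Brunel13,Brunel17} obtained an exponential deviation inequality at the scale $n^{-2/(d+1)}$, with constants that do not depend on $K$. He suggested in \cite{Brunel13} that it could be refined by means of the affine surface area.

No estimator achieves a faster rate over all convex bodies \cite{KSTb,MammenTsybakov,BrunelAdaptive}. However, the known upper and lower bounds differ by a factor which grows with the dimension. The lower bound of Kur, Dagan and Rakhlin \cite{KDR} has an absolute constant, whereas the constant of the convex hull is of order $d$. Since the hull always lies inside $K$, it has been proposed to dilate it \cite{RipleyRasson,BaldinReiss}, which raises the question of how much any correction can gain. Exact minimax constants have been found in the plane for the Hausdorff distance, for smooth convex sets \cite{KT} and for monotone boundaries \cite{KSTa}. That distance is governed by the single worst place on the boundary, while the symmetric difference adds up the errors made everywhere. For the latter, to our knowledge, even the existence of an exact constant was not known in any dimension $d\geq2$.

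This paper identifies the exact constant, globally and near each convex body, and proves the corresponding deviation inequality. The constant is defined by a problem on a paraboloid, like the constants of asymptotic best approximation by polytopes \cite{Gruber}. We do not obtain it in closed form, but we show that it stays bounded as $d\to\infty$, and we give an explicit asymptotic lower bound.

\section{Statement of the problem and notation}

Let $d\geq2$ and $m=d-1$. We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean or operator norm, $B_d$ for the unit ball of $\R^d$ and $\beta_d=|B_d|$. The class $\K$ of compact convex sets with nonempty interior carries the Hausdorff topology, which is also that of the distance $|K\triangle K'|$. Under $\PP_K$, the points $X_1,\ldots,X_n$ are independent and uniform in $K\in\K$, and $\hat K_n$ is their convex hull. An \emph{estimator} is a Borel set depending measurably on the data and possibly on independent randomness. It need not be convex. We set
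$$\ell(S,K)=\frac{|S\triangle K|}{|K|},\qquad \delta_n=n^{-2/(d+1)},\qquad N=n\delta_n=\delta_n^{-m/2}.$$

The affine surface area $\as(K)$ is the integral over $\partial K$ of the generalized Gauss curvature raised to the power $1/(d+1)$. A part of $\partial K$ which is the graph of a convex function $f$ contributes $\int(\det\nabla^2f)^{1/(d+1)}$, where the Hessian exists almost everywhere by Alexandrov's theorem. Define
$$\Omega(K)=\frac{\as(K)}{d\beta_d^{2/(d+1)}|K|^{(d-1)/(d+1)}},\qquad
\Omega_\varepsilon(K)=\sup_{K'\in\K:\ \ell(K',K)\leq\varepsilon}\Omega(K').$$
The functional $\Omega$ is affine invariant and upper semicontinuous, and $\Omega\leq1=\Omega(B_d)$; see \cite{Lutwak} and \cite[Section 10.5]{Schneider}. Hence $\Omega_\varepsilon(K)\leq1$, and $\Omega_\varepsilon(K)$ decreases to $\Omega(K)$ as $\varepsilon\to0$.

We use two facts about the convex hull. By \cite{Brunel13,Brunel17}, there are $C,c>0$, depending on $d$ only, such that
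\begin{equation}\label{hulldev}
\sup_{K\in\K}\PP_K\big[\ell(\hat K_n,K)>C\delta_n+x/n\big]\leq Ce^{-cx},\quad\forall x>0.
\end{equation}
By \cite{Groemer,Schutt}, there is an explicit constant $w_d$, with $w_d\sim d/2$ as $d\to\infty$, such that
\begin{equation}\label{hullmean}
\sup_{K\in\K}\E_K[\ell(\hat K_n,K)]\sim w_d\delta_n,\quad n\to\infty.
\end{equation}

We now define the minimax constant. Write points of $\R^d$ as $(x,y)\in\R^m\times\R$, and let $\phi(x)=\|x\|^2/2$. For a closed parallelepiped $D\subseteq\R^m$, let $\F(D)$ be the class of convex functions on $\R^m$ which equal $\phi$ outside $D$. Suppose that one observes a Poisson process of unit intensity on $\{(x,y):x\in D,\ y\geq f(x)\}$. Set
\begin{equation}\label{kappa}
\begin{gathered}
\mathcal R(D)=\inf_{\hat f}\sup_{f\in\F(D)}\E\int_D|\hat f-f|,\\
\tau_d=\sup_{L>0}\frac{\mathcal R([0,L]^m)}{L^m},\qquad \kappa_d=d\beta_d^{2/(d+1)}\tau_d.
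\end{gathered}
\end{equation}
Lemma \ref{cell} below shows that $0<\kappa_d<\infty$.

\section{Sharp deviation inequality for convex bodies}

\begin{theorem}\label{upper}
For every $\varepsilon\in(0,1)$, there exist estimators $\tilde K_n$ and positive constants $C_1,c_1$, depending on $d$ and $\varepsilon$ only, such that for all $K\in\K$, $n\geq1$ and $x>0$,
$$\PP_K\left[n\left(\frac{|\tilde K_n\triangle K|}{|K|}-\big(\kappa_d\Omega_\varepsilon(K)+\varepsilon\big)n^{-2/(d+1)}\right)>x\right]\leq C_1e^{-c_1x}.$$
\end{theorem}

The estimator requires no information on $K$. It is not meant to be computed efficiently. The next theorem shows that its centering constant cannot be improved near any convex body.

\begin{theorem}\label{lower}
Let $K_0\in\K$ and $\varepsilon>0$. There exists $c_2>0$ such that, for all large $n$ and every estimator $S_n$, some $K\in\K$ with $\ell(K,K_0)\leq\varepsilon$ satisfies
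$$\PP_K\left[\frac{|S_n\triangle K|}{|K|}<\big(\kappa_d\Omega(K_0)-\varepsilon\big)n^{-2/(d+1)}\right]\leq \exp\left(-c_2n^{\frac{d-1}{d+1}}\right).$$
\end{theorem}

Integrating the first inequality, and taking $K_0=B_d$ in the second, gives the exact asymptotics of all the moments.

\begin{corollary}\label{global}
For every $q>0$,
$$\lim_{n\to\infty}n^{2q/(d+1)}\inf_{S_n}\sup_{K\in\K}\E_K\left[\ell(S_n,K)^q\right]=\kappa_d^q.$$
\end{corollary}

The same argument, with the upper semicontinuity of $\Omega$, characterizes the affine surface area as the local difficulty of estimation.

\begin{corollary}\label{local}
For every $q>0$ and $K_0\in\K$,
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}n^{2q/(d+1)}\inf_{S_n}\sup_{K:\ \ell(K,K_0)\leq\varepsilon}\E_K\left[\ell(S_n,K)^q\right]=\big(\kappa_d\Omega(K_0)\big)^q,$$
and the same holds with $\liminf$ in place of $\limsup$.
\end{corollary}

The constants of Theorem \ref{upper} do not depend on $K$. Letting $\varepsilon$ tend to zero slowly enough therefore yields one sequence of estimators which attains all these limits simultaneously.

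The proofs rest on three lemmas. The first collects the properties of problem \eqref{kappa}.

\begin{lemma}\label{cell}
The infimum defining $\mathcal R(D)$ is attained, and it equals the supremum of the Bayes risks over finitely supported priors on $\F(D)$. Moreover $0<\tau_d<\infty$, $\mathcal R(D)\leq\tau_d|D|$ for every $D$, and $\mathcal R([0,L]^m)/L^m\to\tau_d$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Comparison with chords of $\phi$ and with its tangent planes outside $D$ gives $|f-\phi|\leq\operatorname{diam}(D)^2/2$ on $\F(D)$. We may restrict estimators to the same range. The observations above this layer are independent of the others, and their law does not depend on $f$. By convexity of the loss, they can be averaged out. The laws of the remaining observations have bounded densities with respect to the law $P_0$ of the unit Poisson process on the layer. The estimators thus form a weakly compact convex subset of $L^2(P_0\otimes dx)$. The integrated risk is convex and weakly lower semicontinuous in the estimator, and linear in the prior. The first assertion follows from the minimax theorem \cite{Fan}. A prior on two distinct functions shows that $\mathcal R(D)>0$.

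Let $D_1,\ldots,D_k$ be disjoint translates of $D$ inside $Q=[0,L]^m$. Any choice of $f_i\in\F(D_i)$ defines an element of $\F(Q)$, since convexity is a local property. Under a product prior the Bayes risks add up, and $\mathcal R$ is translation invariant, so $\mathcal R(Q)\geq k\mathcal R(D)$. The translates can fill a proportion of $Q$ tending to one as $L\to\infty$. Hence $\liminf_L\mathcal R(Q)/L^m\geq\mathcal R(D)/|D|$, which proves the last two assertions.

It remains to bound $\tau_d$. For $f\in\F(Q)$, the convex body $\{f(x)\leq y\leq2mL^2\}$ has volume between $L^{m+2}$ and $C^mL^{m+2}$, with $C$ absolute. Extend the Poisson process to this body by simulating it outside $Q\times\R$. For $x\in Q$, let $\bar f(x)$ be the lowest height of its convex hull above $x$, or $2mL^2$ if there is none. By \eqref{hullmean}, there is an absolute constant $C_0$ such that, for all large $L$ and all $f\in\F(Q)$,
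\begin{equation}\label{crude}
\bar f\geq f,\qquad \E\int_Q(\bar f-f)\leq C_0^mL^m.
\end{equation}
Thus $\tau_d\leq C_0^m$.
\end{proof}

Suppose that $\phi$ is replaced by a quadratic polynomial with positive definite Hessian $A$, and that the intensity is $\lambda$. Subtract the affine part of the polynomial and apply the map
\begin{equation}\label{scaling}
(x,y)\mapsto(sA^{1/2}x,s^2y),\qquad s^{m+2}(\det A)^{1/2}=\lambda.
\end{equation}
This restores problem \eqref{kappa}. It multiplies the loss by $\lambda$, and the volume of the base by $\lambda^{1-2/(d+1)}(\det A)^{1/(d+1)}$. The minimax risk over a base $D$ is therefore at most $\tau_d\lambda^{-2/(d+1)}(\det A)^{1/(d+1)}|D|$.

The second lemma removes the boundary condition. Fix $\sigma\in(0,1)$. For a cube $Q\subseteq\R^m$ of side $r$, let $Q'$ be the concentric cube of side $(1+\sigma)r$. Choose a smooth $\psi:\R^m\to[0,1]$, equal to $1$ on $Q$ and supported in the interior of $Q'$, such that $3\|\nabla^2\psi\|\leq br^{-2}$, where $b$ depends on $d$ and $\sigma$ only.

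\begin{lemma}\label{glue}
Let $p$ be a convex polynomial of degree at most two, and let $\eta,\lambda>0$. There is an estimator $\hat f$, based on a Poisson process of intensity $\lambda$ on the epigraph of $f$ over $Q'$, such that
$$\E\int_Q|\hat f-f|\leq\tau_d\lambda^{-2/(d+1)}\det\big(\nabla^2p+b\eta r^{-2}I\big)^{1/(d+1)}|Q'|$$
for every convex $f$ with $|f-p|\leq\eta$ on $Q'$.
\end{lemma}

\begin{proof}
Set $P=p+b\eta r^{-2}\phi$ and $g=b\eta r^{-2}\phi+\eta(3\psi-2)$. Both are convex, and so is $F=\max(f+g,P)$. We have $F=P$ near $\partial Q'$ and $F=f+g$ on $Q$. Move each observation $(x,y)$ to $(x,y+g(x))$ and delete those which fall below $P$. The result is a Poisson process of intensity $\lambda$ on the epigraph of $F$. Estimate $F$ by Lemma \ref{cell} and \eqref{scaling}, and subtract $g$.
\end{proof}

We apply this in local charts. Near a boundary point of a body $K_0$, take orthonormal coordinates whose $y$-axis points towards an interior point of $K_0$. In a small box, every $K$ close enough to $K_0$ is then the epigraph of a Lipschitz convex function $f_K$, whose graph stays strictly between the bottom and the top of the box. Moreover $f_K\to f_0:=f_{K_0}$ uniformly as $K\to K_0$.

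Take a grid of closed cubes in $\R^d$, so fine that each of the cubes $T_1,\ldots,T_J$ meeting $\partial K_0$ lies in the interior of such a box. After a generic translation, the faces of the grid meet $\partial K_0$ in a null set. Let $E_j\subseteq\R^m$ be the projection of $T_j\cap\partial K_0$ in the $j$-th chart. These sets are compact, and
\begin{equation}\label{charts}
\as(K_0)=\sum_{j=1}^J\int_{E_j}(\det\nabla^2f_0)^{1/(d+1)}.
\end{equation}

\begin{lemma}\label{nbhd}
Let $K_0\in\K$ and $\zeta>0$. There is a neighborhood $\mathcal U$ of $K_0$ and, for each $\lambda>0$, an estimator $S_\lambda$ based on a Poisson process of intensity $\lambda$ on $K$, such that
$$\E|S_\lambda\triangle K|\leq\big(\tau_d\as(K_0)+\zeta\big)\lambda^{-2/(d+1)},\quad\forall K\in\mathcal U.$$
\end{lemma}

\begin{proof}
In the $j$-th chart, consider the closed cubes $Q$ of a grid of mesh $r$ which meet $E_j$. For each of them, choose $p_Q$ and $\eta_Q>\sup_{Q'}|f_0-p_Q|$ which minimize, up to an additive error $r$,
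$$e(Q)=\det\big(\nabla^2p_Q+b\eta_Qr^{-2}I\big)^{1/(d+1)}.$$
Let $e_r$ equal $e(Q)$ on these cubes and $0$ elsewhere. At a point where $f_0$ has a second order expansion, its Taylor polynomial is a candidate with $\eta=o(r^2)$. Hence
$$\limsup_{r\to0}e_r\leq\mathbf 1_{E_j}(\det\nabla^2f_0)^{1/(d+1)}\quad\text{almost everywhere.}$$

Another candidate is an affine function $p$ supporting $f_0$ at the center $z$ of $Q$. Since $f_0-p$ is convex and nonnegative,
$$\sup_{Q'}|f_0-p|\leq\sum_{v\in\{-r,r\}^m}\big(f_0(z+v)+f_0(z-v)-2f_0(z)\big).$$
For fixed $v$, the centers lie on $O(r^{1-m})$ lines of direction $v$. On each line these nonnegative second differences telescope, with sum $O(r)$ because $f_0$ is Lipschitz. It follows that $\int e_r^{(m+2)/m}$ stays bounded as $r\to0$, so the functions $e_r$ are uniformly integrable. By the reverse Fatou lemma and \eqref{charts}, we can fix $\sigma$, and then $r$, so that
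$$\tau_d\sum_j\sum_Qe(Q)|Q'|\leq\tau_d\as(K_0)+\zeta.$$

For $K$ close enough to $K_0$, we have $|f_K-p_Q|\leq\eta_Q$ on each $Q'$. The cubes $Q$ cover a neighborhood of $E_j$, so $K\triangle K_0$ is also contained in the union of the sets $T_j\cap(Q\times\R)$. In each of these sets let $S_\lambda$ be the epigraph of the estimator of Lemma \ref{glue}, the observations above the box being simulated. Elsewhere let $S_\lambda$ coincide with $K_0$. Summing the risks proves the lemma.
\end{proof}

\paragraph{Proof of Theorem \ref{upper}}

Lemma \ref{nbhd} gives only a fixed probability of success, and it requires $K_0$ and the intensity to be known. We run its estimators on many perturbations of the sample, and select one of the outputs with fresh data. This is modeled on the blowing-up method of information theory \cite{AGK}, in the version based on reverse hypercontractivity \cite{LHV}. Below, $C$ and $c$ denote positive constants depending on $d$ and $\varepsilon$ only, and $n$ is large. For a small $\zeta>0$, split the data into a pilot sample and a validation sample, each of size $\lfloor\zeta n\rfloor$, and a main sample $X$.

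\medskip\noindent\emph{Step 1: normalization.} By John's theorem, an affine map places the convex hull of the pilot sample between $B_d$ and $dB_d$. By \eqref{hulldev}, this hull fills at least half of $K$, except with probability $Ce^{-cn}$. The image of $K$ then belongs to the compact class
$$\mathcal J=\{K\in\K:B_d\subseteq K\subseteq RB_d\},$$
where $R$ depends on $d$ only. Since $\ell$ and $\Omega_\varepsilon$ are affine invariant, we condition on the pilot sample and assume that $K\in\mathcal J$.

\medskip\noindent\emph{Step 2: a fixed probability of success.} Call a set $S$ \emph{good} if
$$\ell(S,K)\leq\big(\kappa_d\Omega_\varepsilon(K)+\varepsilon/2\big)\delta_n.$$
Cover $\mathcal J$ by finitely many neighborhoods $\mathcal U_i$ of bodies $K_i$, given by Lemma \ref{nbhd}, so small that $\ell(K_i,K)\leq\zeta$ on $\mathcal U_i$. Let $v$ run over a geometric grid of ratio $1+1/n$ in $[\beta_d,R^d\beta_d]$. Each pair $(i,v)$ defines a procedure: take a Poisson number of points of $X$, with mean $(1-3\zeta)n$, and apply the estimator attached to $\mathcal U_i$ with $\lambda=(1-3\zeta)n/v$. There are at most $Cn$ procedures. Their output is arbitrary whenever it is not defined.

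Suppose that $K\in\mathcal U_i$ and that $v$ is the grid point nearest to $|K|$. Then $\lambda|K|=(1-3\zeta)n+O(1)$, so the input of the procedure is within $O(n^{-1/2})$, in total variation, of a Poisson process of intensity $\lambda$ on $K$. For that process the expected loss is at most $(\kappa_d\Omega_\varepsilon(K)+\varepsilon/4)\delta_n$, if $\zeta$ is small enough. By Markov's inequality, this procedure returns a good set with probability at least some $p_0=p_0(d,\varepsilon)>0$. Let $\chi(X)\in[0,1]$ be its probability of doing so given $X$.

\medskip\noindent\emph{Step 3: a short list.} Let $H\geq1$ and $\theta\in(0,1)$ be chosen later. Let $T\chi(X)$ be the mean of $\chi$ after each point of $X$ has been replaced, independently with probability $\theta$, by a new uniform point of $K$. The reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS} states that
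$$\|T\chi\|_{t}\geq\|\chi\|_{s}\quad\text{if }t<s<1\text{ and }1-\theta\leq\frac{1-s}{1-t}.$$
It holds for nonnegative functions on any product of finite probability spaces, and passes to general ones by approximation. With $s=-t=\theta/2$ it gives $\E[(T\chi)^{-\theta/2}]\leq1/p_0$, whence
\begin{equation}\label{reverse}
\PP_K\big[T\chi(X)<e^{-\theta N}\big]\leq p_0^{-1}e^{-\theta^2N/2}.
\end{equation}

We cannot draw new points from $K$, so we draw them from a slightly larger set. By Bronshtein's theorem \cite{Bronshtein}, $\mathcal J$ has a Hausdorff $t$-net of cardinality at most $\exp(Ct^{-m/2})$. Take $t$ proportional to $H\delta_n$ and enlarge the elements of the net. This gives a family $\mathcal G$ of at most $\exp(CH^{-m/2}N)$ bodies, such that each $K\in\mathcal J$ is contained in some $G\in\mathcal G$ with $|G|\leq(1+H\delta_n)|K|$.

For each procedure and each $G\in\mathcal G$, repeat the following $\lceil e^{(2H+3)\theta N}\rceil$ times, independently given $X$. Replace each point of $X$, with probability $\theta$, by a uniform point of $G$, run the procedure, and record its output.

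In one run, more than $2\theta n$ points are replaced with probability at most $e^{-\theta n/3}$. New points conditioned to fall in $K$ are uniform in $K$. Outside the event in \eqref{reverse}, a run with the right procedure and the right $G$ therefore returns a good set with conditional probability at least
$$(1+H\delta_n)^{-2\theta n}\big(e^{-\theta N}-e^{-\theta n/3}\big)\geq e^{-(2H+2)\theta N}.$$
So the list of outputs contains a good set, except with probability at most $p_0^{-1}e^{-\theta^2N/2}+\exp(-e^{\theta N})$. The logarithm of its length is at most
\begin{equation}\label{length}
\big(CH^{-m/2}+(2H+4)\theta\big)N.
\end{equation}

\medskip\noindent\emph{Step 4: selection.} Let $\hat K$ be the convex hull of $X$. By \eqref{hulldev}, $\ell(\hat K,K)\leq C\delta_n$ except with probability $Ce^{-cN}$. On this event every good set satisfies $|S\triangle\hat K|\leq M\delta_n|\hat K|$, for some $M=M(d)$. Remove from the list all sets violating this inequality, and add $\hat K$. With $\mu$ the uniform law on $K$, we have
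\begin{equation}\label{criterion}
|S\triangle K|-|\hat K\triangle K|=|S|-|\hat K|-2|K|\big(\mu(S)-\mu(\hat K)\big).
\end{equation}
On the right side, replace $|K|$ by $|\hat K|$, and $\mu$ by the empirical measure $\hat\mu$ of the validation sample. Let $\tilde K_n$ minimize the resulting criterion over the list.

For each $S$ in the list, $\mathbf 1_S-\mathbf 1_{\hat K}$ is bounded by $1$ and has variance at most $M\delta_n$ under $\mu$. Bernstein's inequality gives
$$\big|(\hat\mu-\mu)(\mathbf 1_S-\mathbf 1_{\hat K})\big|\leq\varepsilon\delta_n/10,$$
except with probability $2e^{-c_0N}$, where $c_0>0$ does not depend on $H$ or $\theta$. Choose $H$ large, and then $\theta$ small, so that \eqref{length} is at most $c_0N/2$. By a union bound, except with probability $Ce^{-cN}$, the criterion differs from \eqref{criterion} by at most $(\varepsilon/5+C\delta_n)\delta_n|K|\leq\varepsilon\delta_n|K|/4$ on the whole list. Altogether,
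$$\PP_K\big[\ell(\tilde K_n,K)>(\kappa_d\Omega_\varepsilon(K)+\varepsilon)\delta_n\big]\leq Ce^{-cN}.$$

This proves the theorem for $x\leq C'N$, for any fixed $C'$. For larger $x$, note that $\ell(\tilde K_n,K)\leq M\delta_n+\ell(\hat K,K)$ always holds, and apply \eqref{hulldev}. For the finitely many small values of $n$, use the convex hull and enlarge $C_1$. \qed

\paragraph{Proof of Theorem \ref{lower}}

We may assume that $\as(K_0)>0$. We first modify $K_0$ so that pieces of paraboloids carry almost all of its affine surface area. In the $j$-th chart, take a grid whose cells are cubes $Q'$ of side $(1+\sigma)r$. Call a cell admissible if the graph of $f_0$ over it lies in $T_j$, at distance at least $r$ from $\partial T_j$, and if some quadratic polynomial $p$ and some $\eta\in(0,r^2]$ satisfy
$$|f_0-p|\leq\eta\ \text{ on }Q',\qquad \nabla^2p\geq b\eta r^{-2}I.$$
On each admissible cell, choose such a pair $(p_Q,\eta_Q)$ which maximizes $(\det\nabla^2p)^{1/(d+1)}$ up to an additive error $r$. For almost every $x\in E_j$ with $\det\nabla^2f_0(x)>0$, the cell containing $x$ is admissible for all small $r$, with the Taylor polynomial at $x$ as a candidate. By Fatou's lemma and \eqref{charts}, for small $r$,
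\begin{equation}\label{fatou}
\Sigma:=\sum_j\sum_{Q'\text{ admissible}}(\det\nabla^2p_Q)^{1/(d+1)}|Q|\geq(1+\sigma)^{-d}\as(K_0).
\end{equation}

On each admissible cell, replace $f_0$ by $\max\big(f_0,\ p_Q+\eta_Q(3\psi-2)\big)$. This function is convex, equals $f_0$ near $\partial Q'$, equals $p_Q+\eta_Q$ on $Q$, and exceeds $f_0$ by at most $2r^2$. The modifications take place in the interiors of the $T_j$. They produce a compact, connected and locally convex set, hence a convex body $K_1$. Fix $r$ so small that \eqref{fatou} holds and $\ell(K_1,K_0)\leq\sigma$.

By Lemma \ref{cell}, there are $L>0$ and a finitely supported prior on $\F([0,L]^m)$ with Bayes risk at least $(\tau_d-\sigma)L^m$. Set $\lambda=(1+\sigma)n/|K_1|$ and rescale each paraboloidal piece of $K_1$ by \eqref{scaling}. For large $n$, the interiors of the rescaled bases contain $k$ disjoint cubes of side $L$ in total, where
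$$kL^m\geq(1-\sigma)\lambda^{1-2/(d+1)}\Sigma.$$
Above each of these cubes, replace the boundary by an independent draw from the translated prior. This defines a random convex body $K$, taking finitely many values, all of which tend to $K_1$ as $n\to\infty$.

Observe a Poisson process of intensity $\lambda$ on $K$, and let $S$ be any estimator. Let $W_i$ be the rescaled volume of $S\triangle K$ in the window $\{|y-\phi(x)|\leq mL^2\}$ above the $i$-th cube. Then $\lambda|S\triangle K|\geq\sum_iW_i$. Given the observations and $S$, the $W_i$ are independent and bounded by $2mL^{m+2}$. The conditional mean of $W_i$ is smallest when $S$ is the epigraph of a posterior median. These smallest values are bounded i.i.d. random variables, whose mean is the Bayes risk. Two applications of Hoeffding's inequality show that, except with probability $2e^{-cN}$,
$$|S\triangle K|\geq\frac{(\tau_d-2\sigma)kL^m}{\lambda}\geq(\tau_d-2\sigma)(1-\sigma)(1+\sigma)^{-d}\as(K_0)\lambda^{-2/(d+1)}.$$
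For small $\sigma$ and large $n$, the right side exceeds $(\kappa_d\Omega(K_0)-\varepsilon)\delta_n|K|$, and $\ell(K,K_0)\leq\varepsilon$.

Finally, the process has at least $n$ points except with probability $e^{-cn}$, and $n$ of them chosen at random are i.i.d. uniform in $K$. So the bound applies to $S_n$ on average over the prior, and therefore at some body in its support. \qed

\section{The minimax constant and the convex hull}

By \eqref{hullmean} and Corollary \ref{global}, the asymptotic minimax efficiency of the convex hull is $\kappa_d/w_d$. The next theorem shows that it is always less than one, and of order $1/d$.

\begin{theorem}\label{constant}
The constant $\kappa_d$ has the following properties.
\begin{enumerate}[(i)]
\item $\kappa_d<w_d$ for every $d\geq2$.
\item $\sup_d\kappa_d<\infty$.
\item $\displaystyle\liminf_{d\to\infty}\kappa_d\geq\int_0^{\ln2}\frac{1-e^{-t}}{t}\,dt+\int_{\ln2}^\infty\frac{e^{-t}}{t}\,dt=0.968\ldots$
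\end{enumerate}
\end{theorem}

The number in (iii) is the mean absolute deviation of the Gumbel law from its median. It also appears in Kur's approximation of the ball by polytopes with random facets \cite{Kur}, and the prior used below is a version of that construction. We have not been able to decide whether it is the limit of $\kappa_d$.

\paragraph{Proof of Theorem \ref{constant}}

(i) We improve the hull by extrapolating from a subsample. Let $K$ range over a small neighborhood of $B_d$. All estimates below are uniform in $K$ and in a unit vector $e$. Let $\rho$ and $\hat\rho_n$ be the radial functions of $K$ and $\hat K_n$ at $e$, and $Z_n=\rho-\hat\rho_n$. Fix a small $s_0>0$. We disregard the event, of probability $O(e^{-cn})$, that one of the hulls below fails to contain $(1-s_0/2)B_d$.

Put $z_s=(\rho-s)e$ and $a(s)=|K\cap(2z_s-K)|/|K|$. For $s\leq s_0$, in the chart with $y$-axis along $-e$,
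$$|K|\,a(s)=\int\big(2s+2f_K(0)-f_K(x)-f_K(-x)\big)_+\,dx.$$
By convexity, $ta(s)\leq a(ts)\leq t^da(s)$ for $1\leq t\leq s_0/s$. The estimates of B\'ar\'any and Larman \cite{BaranyLarman} state that
$$\PP_K[z_s\in\hat K_n]\leq Cna(s),\qquad\PP_K[z_s\notin\hat K_n]\leq Ce^{-cna(s)}.$$
Define $s_n$ by $na(s_n)=1$. Then $s_n\to0$, and
$$\E Z_n\geq cs_n,\qquad\E Z_n^2\leq Cs_n^2,\qquad\PP_K[Z_n\leq ts_n]\leq Ct\quad(t\leq1).$$

Let $k=\lfloor\theta n\rfloor$. Since $\theta^{-1/d}\leq s_k/s_n\leq2/\theta$, we can fix $\theta$ so small that $\E(Z_k-Z_n)\geq s_n$. Consider the estimator with radial function $\hat\rho_n+\eta(\hat\rho_n-\hat\rho_k)$. Its radial error is
$$|Z_n-\eta(Z_k-Z_n)|\leq Z_n-\eta(Z_k-Z_n)+2\eta Z_k\mathbf 1\{Z_n<\eta Z_k\}.$$
The last event implies $Z_n<\sqrt\eta\,s_n$ or $Z_k>s_n/\sqrt\eta$, so it has probability $O(\sqrt\eta)$. By the Cauchy--Schwarz inequality, for a small fixed $\eta$ the mean radial error is at most $\E Z_n-\eta s_n/2\leq(1-c)\E Z_n$.

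In polar coordinates, the volume of the error in direction $e$ is $\rho^{d-1}$ times the radial error, up to $O(Z_k^2)$, and $\E Z_k^2=o(s_n)$. The risk of this estimator near $B_d$ is thus at most $(1-c+o(1))w_d\delta_n$. Theorem \ref{lower} gives $\kappa_d\leq(1-c)w_d$.

\medskip
(ii) Since $d\beta_d^{2/(d+1)}\to2\pi e$, it suffices to bound $\tau_d$. Here all constants are absolute. We refine a minimax estimator by estimating the low frequencies of the level sets of its error. The link between perimeter and high frequencies is taken from \cite{Ledoux,KOS}.

Let $Q=[0,L]^m$ with $L$ large, let $f\in\F(Q)$, and take three independent samples of unit intensity. From the first, by projecting the minimax estimator onto $\F(Q)$, we obtain $g\in\F(Q)$ such that $u=g-f$ satisfies $\E\|u\|_1\leq2\tau_dL^m$. From the second we obtain $\bar f$ as in \eqref{crude}.

For $v\in\R^m$, the remainder $f(x+v)-f(x)-\langle\nabla f(x),v\rangle$ is nonnegative. It equals $\|v\|^2/2$ outside $Q\cup(Q-v)$, and its mean over that set is also $\|v\|^2/2$. The same holds for $g$, so
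$$\int|\langle\nabla u,v\rangle|\leq2\|u\|_1+2\|v\|^2L^m.$$
Averaging over a centered Gaussian $v$ with covariance $(h^2/m)I$ gives, for all $h>0$,
\begin{equation}\label{gradient}
\int\|\nabla u\|\leq C\sqrt m\,\big(h^{-1}\|u\|_1+hL^m\big).
\end{equation}

Let $\Pi$ be the Fourier projection onto the frequencies of norm at most $c\sqrt m$. Its convolution kernel $\Psi$ satisfies $\|\Psi\|_2^2=\beta_m(c\sqrt m/2\pi)^m\leq C_0^{-m}$, if $c$ is small enough. For $j\in\mathbb Z$, let
$$u_j=\min\big((u-j)_+,1\big)-\mathbf 1\{j<0\}.$$
Then $u=\sum_ju_j$ and $\|\nabla u\|=\sum_j\|\nabla u_j\|$ almost everywhere. Since $|u_j|\leq1$, the heat semigroup satisfies $\|\nabla e^{s\Delta}u_j\|\leq s^{-1/2}$ pointwise. With $t=1/(c^2m)$, we get
\begin{equation}\label{bias}
\begin{split}
\|u_j-\Pi u_j\|_2^2&\leq2\langle u_j,u_j-e^{t\Delta}u_j\rangle\\
&=2\int_0^t\langle\nabla u_j,\nabla e^{s\Delta}u_j\rangle\,ds\leq\frac C{\sqrt m}\int\|\nabla u_j\|.
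\end{split}
\end{equation}

Define $u_j^0$ like $u_j$, with the known function $(g-\bar f)\mathbf 1_Q$ in place of $u$. Consider the points $(x_i,y_i)$ of the third sample with $y_i<\bar f(x_i)$ and $g(x_i)-y_i\in[j,j+1)$. Their abscissas form a Poisson process of intensity $u_j-u_j^0$. Hence $\hat u_j=\Pi u_j^0+\sum_i\Psi(\cdot-x_i)$ is conditionally unbiased for $\Pi u_j$, and
\begin{equation}\label{variance}
\sum_j\E\|\hat u_j-\Pi u_j\|_2^2=\|\Psi\|_2^2\ \E\int_Q(\bar f-f)\leq L^m.
\end{equation}

Round $\hat u_j$ to the nearest point of $\{0,1\}$ if $j\geq0$, and of $\{-1,0\}$ if $j<0$. Let $\hat u$ be the sum of the rounded values. At each point at most one $u_j$ is not an integer, so $|\hat u-u|\leq1+4\sum_j(\hat u_j-u_j)^2$. By \eqref{gradient}, \eqref{bias} and \eqref{variance}, with $h$ a large absolute constant, the estimator $g-\hat u$ has risk at most $(\tau_d/10+C)L^m$. On the other hand, by Lemma \ref{cell} and \eqref{scaling}, the minimax risk at intensity $3$ is at least $\tau_dL^m/3$ for large $L$. Thus $\tau_d/3\leq\tau_d/10+C$, and since $\tau_d$ is finite, $\tau_d\leq5C$.

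\medskip
(iii) Define $R$ by $\beta_mR^{m+2}=m^{-2}$, so that $R^2/m\to1/(2\pi e)$. Fix $M>1$ and let $Y$ be a Poisson process on $\R^m$ of intensity $M/(\beta_mR^m)$. Set
$$f(x)=\phi(x)-\tfrac12\min\big(\operatorname{dist}(x,Y),R\big)^2.$$
This is the maximum of $\phi-R^2/2$ and of the tangent planes of $\phi$ at the points of $Y$, so it is convex. Observe a unit Poisson process on its whole epigraph. The Bayes risk $\varrho$ for estimating $f(x)$ in absolute error does not depend on $x$. Apply Lemma \ref{glue} with $p=\phi$ and $\eta=R^2/2$. Letting $r\to\infty$, and then $\sigma\to0$, gives $\varrho\leq\tau_d$.

The value $f(0)\in[-R^2/2,0]$ depends only on $Y\cap RB_m$, which has $M$ points on average. Deleting one point of $Y$ enlarges the epigraph by a volume of at most $\beta_mR^{m+2}/2$. The observations can thus be coupled with a process independent of $Y\cap RB_m$, so that the two differ with probability at most $M/(2m^2)$. Hence
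$$\varrho\geq\inf_{a\in\R}\E|f(0)-a|-\frac{MR^2}{4m^2}.$$
With $\xi$ a standard exponential variable, $f(0)$ has the law of $-\frac{R^2}{2}\min(\xi/M,1)^{2/m}$. After adding $R^2/2$, this converges in $L^1$ to $(2\pi e)^{-1}(\ln M-\ln\xi)_+$ as $m\to\infty$. Letting $m$, and then $M$, tend to infinity yields
$$\liminf_{d\to\infty}2\pi e\,\tau_d\geq\E|\ln\xi-\ln\ln2|,$$
which is the number in (iii). \qed

\end{document}
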